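# LP-based methods for minimizing a sum of conic quadratic terms over polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a linear function plus $k$ conic quadratic terms over a polytope. For $k=1$, Atamtürk and Gómez give convergent methods based on a perspective reformulation. Such methods, like interior point methods, guarantee only a bounded number of new digits per iteration. We give an algorithm, built from linear programs and linear systems, whose operation count is polynomial in the dimension, in $k$, in $\log\log(1/\epsilon)$, and in $\log\kappa$. Here $\epsilon$ is the accuracy, and $1/\kappa$ is a lower bound on the relative size of the terms at an optimal solution. Any fixed number of terms may be exempted from this lower bound. The guarantee is global and requires no uniqueness, strict complementarity or growth condition. For integer data, it yields exact comparisons of the optimal value in polynomially many arithmetic operations whenever only boundedly many terms can vanish together.

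## 1. Introduction

The subject of this paper is the problem

$$
(\mathrm{CO})\qquad z=\min\Big\{c'x+\sum_{j=1}^k\sqrt{x'Q_jx}\;:\;x\in X\Big\},
$$

where $X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ is nonempty and bounded, and $Q_1,\dots,Q_k$ are symmetric positive semidefinite. One term gives the mean-risk model. Several terms arise with several sources of ellipsoidal uncertainty and in facility location.

Atamtürk and Gómez [2] treat $k=1$. They show that CO is equivalent to a perspective formulation, and that coordinate descent on this formulation converges, solving one quadratic program (QP) per iteration. They also give a bisection method that at least halves an interval with each QP. Coordinate descent can need order $\log(1/\epsilon)$ iterations. For $\min\{-x_2/2+\|x\|:x_1=1,\ 0\le x_2\le1\}$, its iterates from $t_0=1$ satisfy $t_i^2=(4-4^{-i})/3$.

For general $k$, the bounds for interior point methods [11, 17] and the ellipsoid method [6] also carry a factor $\log(1/\epsilon)$. Overton [13] and Luo and Wächter [9] obtain quadratic convergence, but only locally and under nondegeneracy assumptions. Buchheim and De Santis [4] give a finite active set method for $k=1$, without a polynomial bound. Ye [19] obtains a $\log\log(1/\epsilon)$ bound for quadratic minimization over a ball without linear inequalities.

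Linear programs (LPs) are now known to be solvable in strongly polynomial time [12, 14]. So are separable convex QPs over network flows [16] and over constraint matrices with small integer entries [5].

Here we prove a global doubly logarithmic bound for CO that is polynomial in the number of terms. Let $R$ bound every term on $X$, and suppose that some optimal solution has at most $r$ terms below $R/\kappa$. Theorem 1 shows that a solution within $\epsilon R$ of optimal can be found with

$$
\big(nk\log\log(1/\epsilon)\big)^{O(r+1)}\,(\log 2\kappa)^{O(1)}
$$

operations. The data enter the bound in no other way. For the problem of [2], the choice $k=r=1$ makes the assumption vacuous.

Section 2 introduces a local version of the perspective formulation. Section 3 solves the local problem, uses it to solve CO, and discusses special cases. Section 4 concludes.

## 2. Formulation

An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\log$ for $\log_2$.

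Scale the objective so that $R=1$, and factor $Q_j=F_j'F_j$ with $F_j\in\mathbb R^{n\times n}$. Applying the reformulation of [2] to each term gives

$$
\Phi(x,t)=c'x+\sum_{j=1}^k\Big(\frac{\|F_jx\|^2}{2t_j}+\frac{t_j}2\Big),\qquad t>0.
$$

This exceeds the objective of CO by $\sum_j(t_j-\|F_jx\|)^2/(2t_j)$. We fix the constants

$$
m=4nk,\qquad \delta=\frac1{1600m},\qquad \eta=\frac\delta m,\qquad K=151m^3,\qquad M=3K^3.
$$

The *window* centered at $\tau\in\mathbb R^k_{>0}$ is $\{t:|t_j-\tau_j|\le\eta\tau_j\text{ for all }j\}$. To minimize $\Phi$ over $X$ and a window, substitute $t_j=\tau_j\theta_j$ and add slack variables for the bounds on $\theta$. Reusing the letters $x,A,b,c$ for the enlarged problem, we obtain

$$
(\mathrm{LO})\qquad f^*=\min\Big\{f(x)=c'x+\sum_i\frac{(Fx)_i^2}{2(Tx)_i}\;:\;x\in P\Big\},
$$

where $P=\{x\in\mathbb R^p:Ax=b,\ x\ge0\}$. The matrix $F$ stacks the matrices $F_j/\sqrt{\tau_j}$, and $Tx$ lists each $\theta_j$ exactly $n$ times.

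Thus $P$ is a nonempty polytope, $F$ and $T$ have at most $m$ rows and columns, $T\ge0$, and

$$
\|Tx-\mathbf 1\|\le\delta\qquad\text{for all }x\in P.
$$

In particular, the entries of $Tx$ lie in $[1/2,2]$ on $P$. Using $p$ LPs, we delete the variables that vanish on all of $P$. We then delete dependent rows of $A$.

Define

$$
u_i(x)=\frac{(Fx)_i}{(Tx)_i},\qquad \gamma(u)=c+F'u-\tfrac12T'(u\circ u),\qquad B(u)=F-\operatorname{diag}(u)T.
$$

If $Tx>0$, then $\nabla f(x)=\gamma(u(x))$, and direct expansion gives, for all $u$ and $v$,

$$
f(x)=\gamma(u)'x+\tfrac12\sum_i(Tx)_i\,(u_i(x)-u_i)^2,\tag{1}
$$

$$
B(u)x=Tx\circ(u(x)-u),\qquad \gamma(u+v)=\gamma(u)+B(u)'v-\tfrac12T'(v\circ v).\tag{2}
$$

Fix an optimal solution $x^*$ of LO. Put $u^*=u(x^*)$ and $\operatorname{err}(u)=\|u-u^*\|$.

**Proposition 1.** *We have $f^*=\min_{x\in P}\gamma(u^*)'x$. There is $y^*$ such that $s^*=\gamma(u^*)-A'y^*\ge0$, $s^*\circ x^*=0$ and $b'y^*=f^*$. If $Ax=b$ and $Tx>0$, then*

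$$
f(x)-f^*={s^*}'x+\tfrac12\sum_i(Tx)_i\,(u_i(x)-u_i^*)^2.\tag{3}
$$

*Proof.* By first-order optimality, $x^*$ minimizes $\gamma(u^*)'x$ over $P$. The minimum is $f^*$ by (1). LP duality supplies $y^*$, and (3) is (1) with $u=u^*$. ∎

The vector $u^*$ also carries information about points outside the window. Split $u$ into blocks $u^1,\dots,u^k$, and put $\xi_j(u)=(1-\|u^j\|^2/\tau_j)/2$.

**Proposition 2.** *Let $\xi=\xi(u^*)$. For all $x\in X$ and $t>0$,*

$$
f^*-\Phi(x,t)\le(\xi-\eta|\xi|)'\tau-\xi't.
$$

*Proof.* In the original variables, the linear function defined by $\gamma(u^*)$ has the form $a'x+\xi't$. It is at most $\Phi(x,t)$ by (1). By Proposition 1, $f^*$ is at most $a'x$ plus the minimum of $\xi't$ over the window. That minimum is $(\xi-\eta|\xi|)'\tau$. ∎

## 3. Algorithms

The method for LO has three parts. LPs measure the error of an estimate of $u^*$ and provide upper bounds on $(x^*,s^*)$. A Newton method turns smaller upper bounds into a better estimate. Finally, smaller bounds are guessed by extrapolation, and we show that few guesses can fail.

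### 3.1. Linear programming estimates

For $\mu>0$ and $1\le i\le p$, let

$$
V_i(\mu)=\max\{x_i:x\in P,\ f(x)\le f^*+\mu\}>0,\qquad V_{p+i}(\mu)=\mu/V_i(\mu).
$$

This adapts the max central path of Allamigeon et al. [1]. For $a\ge1$,

$$
(x^*,s^*)\le V(\mu)\le V(a\mu)\le aV(\mu).\tag{4}
$$

The bound on $s^*$ follows from (3). For $i\le p$, the last inequality follows from convexity of $f$, on replacing $x$ by $x^*+(x-x^*)/a$. The remaining inequalities follow from the definitions.

**Proposition 3** (*Error and bounds*). *Given $u$, one LP finds a number $e=e(u)$ and a point $x\in P$ with*

$$
e\le\operatorname{err}(u)\le4me,\qquad f(x)\le f^*+6me^2.
$$

*If $e>0$, then $p$ further LPs find a vector $\widetilde V=\widetilde V(u)$ with*

$$
V(e^2)\le\widetilde V\le KV(e^2),\qquad \widetilde V_i\widetilde V_{p+i}=Ke^2\quad(i\le p).
$$

*Proof.* Let $\mathcal R(E,h)$ be the set of $(x,y,v)$ satisfying

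$$
x\in P,\quad A'y\le\gamma(u)+B(u)'v,\quad \gamma(u)'x\le b'y+h,\quad \|B(u)x\|_\infty\le2E,\quad \|v\|_\infty\le E.
$$

We establish two facts.

(i) *If $x\in P$, $f(x)\le f^*+h$ and $\operatorname{err}(u)+2\sqrt h\le E$, then $(x,y^*,u^*-u)\in\mathcal R(E,h)$.*

The second constraint holds by (2), since $T\ge0$. The third holds because $\gamma(u)'x\le f(x)$. By (3), $\operatorname{err}(u(x))\le2\sqrt h$, so (2) gives the fourth. The fifth is immediate.

(ii) *Every $(x,y,v)\in\mathcal R(E,h)$ satisfies $f(x)-f^*+\operatorname{err}(u)^2/8\le h+6mE^2$.*

By (1) and (2), $f(x)\le b'y+h+4mE^2$. Put $w=u^*-u$ and multiply the second constraint by $x^*$. Since $v_iw_i-w_i^2/2\le v_i^2-w_i^2/4$,

$$
b'y\le f^*+\sum_i(Tx^*)_i\,(v_iw_i-w_i^2/2)\le f^*+2mE^2-\|w\|^2/8.
$$

This proves (ii).

Let $e$ be the least $E$ for which $\mathcal R(E,0)\ne\emptyset$. Finding it is an LP. Fact (i) with $x=x^*$, together with (ii), gives the first claim.

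For $i\le p$, let $\widetilde V_i$ be the maximum of $x_i$ over $\mathcal R(5me,e^2)$. Facts (i) and (ii) give $V_i(e^2)\le\widetilde V_i\le V_i(Ke^2)$. Put $\widetilde V_{p+i}=Ke^2/\widetilde V_i$ and use (4). ∎

The next step uses piecewise linear approximation, as in the scaling method of [7].

**Proposition 4** (*Halving*). *Given $u$ and $E\ge\operatorname{err}(u)$, one LP finds $u^+$ with $\operatorname{err}(u^+)\le E/2$.*

*Proof.* Let $h=E/m$, and let $H$ be the convex hull of the points $(jh,j^2h^2/2)$ for integers $|j|\le m$. Maximize $b'y$ subject to

$$
A'y\le\gamma(u)+B(u)'v-T'\nu,\qquad (v_i,\nu_i)\in H\ \text{ for all }i.
$$

We may choose $v=u^*-u$ and $0\le\nu_i-v_i^2/2\le h^2/8$. By (2), the right-hand side is then a cost vector whose minimum over $P$ is at least $f^*-mh^2/4$. By LP duality, the optimal value is at least this number.

Conversely, every feasible point has $\nu_i\ge v_i^2/2$. Hence

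$$
b'y\le\gamma(u+v)'x^*\le f^*-\operatorname{err}(u+v)^2/4.
$$

At an optimum, $u^+=u+v$ therefore has error at most $h\sqrt m\le E/2$. ∎

### 3.2. Regularized Newton algorithm

Call a positive vector $G\in\mathbb R^{2p}$ *valid* if $(x^*,s^*)\le G$. Put

$$
D=\operatorname{diag}(G_{p+i}/G_i),\qquad \omega=\sum_{i=1}^pG_iG_{p+i}.
$$

Our aim is to reach error $O(m\sqrt\omega)$ when $G$ is valid. We drop the constraints $x\ge0$ and consider

$$
\varphi_\rho(x)=f(x)+\tfrac12x'Dx+\tfrac12\rho^2\|Tx-\mathbf 1\|^2\qquad\text{on }\{x:Ax=b,\ Tx>0\}.
$$

For the analysis only, let $B^*=B(u^*)$, and give $\ker A$ the inner product with norm $|d|^2=d'Dd+\|B^*d\|^2$. By the spectral theorem, there is an orthonormal basis $(d_i)$ whose images $Td_i$ are mutually orthogonal. Define

$$
\sigma_i=1/\|Td_i\|\in(0,\infty],\qquad \pi(\rho)=\max_i\min\{\sigma_i,\rho^2/\sigma_i\}\le\rho,
$$

with $\pi=0$ if $\ker A=\{0\}$. There are at most $m$ numbers $\sigma_i$, and they do not depend on $\rho$.

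**Proposition 5** (*Regularization error*). *Suppose $G$ is valid and $\delta\rho\ge\sqrt\omega$. Then $\varphi_\rho$ has a minimizer $\hat x$. With $\hat t=T\hat x$ and $\hat u=u(\hat x)$,*

$$
\|\hat t-\mathbf 1\|\le2\delta,\qquad \operatorname{err}(\hat u)\le2\delta\rho,\qquad \operatorname{err}(\hat u)\le12\delta\,\pi(\rho)+2\sqrt\omega.
$$

*Proof.* Validity gives ${s^*}'x+\frac12x'Dx\ge-\omega/2$ for all $x$. It also gives $\varphi_\rho(x^*)\le f^*+\omega/2+\delta^2\rho^2/2$. By (3), every $x$ with $\varphi_\rho(x)\le\varphi_\rho(x^*)$ satisfies

$$
\sum_i(Tx)_i\,(u_i(x)-u_i^*)^2+\rho^2\|Tx-\mathbf 1\|^2\le3\delta^2\rho^2.
$$

On this sublevel set the entries of $Tx$ lie in $[0.9,1.1]$, and ${s^*}'x+\frac12x'Dx$ is bounded above. The set is therefore compact. This proves existence and the first two bounds.

Put $\Delta=\hat x-x^*$ and $w=\hat u-u^*$. Then $\|T\Delta\|\le3\delta$, and (2) gives $B^*\Delta=\hat t\circ w$. For some $\hat y$, the minimizer satisfies

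$$
\gamma(\hat u)+D\hat x+\rho^2T'(\hat t-\mathbf 1)=A'\hat y.\tag{5}
$$

Expand $\gamma(\hat u)$ at $u^*$ using (2). For every $d\in\ker A$ we obtain

$$
d'D\Delta+(B^*d)'\operatorname{diag}(\hat t)^{-1}B^*\Delta=-d'(s^*+Dx^*)-(Td)'g,\tag{6}
$$

where $g=\rho^2(\hat t-\mathbf 1)-\frac12w\circ w$. The first two bounds give $\|g\|\le3\delta\rho^2$. Validity and $s^*\circ x^*=0$ give $\|D^{-1/2}(s^*+Dx^*)\|\le\sqrt\omega$.

Write $\Delta=d+\tilde d$, where $d$ uses the basis vectors with $\sigma_i\ge\rho$ and $\tilde d$ uses the others. With $\pi=\pi(\rho)$,

$$
\|Td\|\le\pi|d|/\rho^2,\qquad |\tilde d|\le\pi\|T\tilde d\|\le\pi\|T\Delta\|\le3\delta\pi.
$$

Substituting this $d$ in (6) yields

$$
0.9|d|^2-|d|\,|\tilde d|/0.9\le|d|\,(\sqrt\omega+3\delta\pi).
$$

Hence $|d|\le7.1\delta\pi+1.2\sqrt\omega$. The last bound follows from $\|w\|\le(|d|+|\tilde d|)/0.9$. ∎

We approximate $(\hat u,\hat t)$ by Newton's method. Given $(u,t)$, solve the following linear system in $(x,y,v)$:

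$$
Ax=b,\qquad B(u)x=t\circ v,\qquad \gamma(u)+B(u)'v+Dx+\rho^2T'(Tx-\mathbf 1)=A'y.\tag{7}
$$

The next iterate is $(u+v,Tx)$. If $t>0$, eliminating $v$ leaves a positive definite matrix multiplying $x$, so (7) has a unique solution.

**Proposition 6** (*Newton steps*). *Under the assumptions of Proposition 5, suppose $\operatorname{err}(u)\le\rho/8$. Then $j$ steps from $(u,\mathbf 1)$ are well defined, and their result $u^+$ satisfies $\|u^+-\hat u\|\le\rho\,2^{-2^j}$.*

*Proof.* At an iterate $(u,t)$, put $\alpha=\hat u-u$, $\beta=\hat t-t$ and $N^2=\|\alpha\|^2/\rho^2+\|\beta\|^2$. Initially $N\le1/8+4\delta\le1/4$. Whenever $N\le1/4$, all entries of $t$ are at least $1/2$.

Let $d=x-\hat x$ and $w=v-\alpha$. From (2), (5) and (7),

$$
B(u)d=t\circ w-\alpha\circ\beta,\qquad B(u)'w+\tfrac12T'(\alpha\circ\alpha)+Dd+\rho^2T'Td=A'(y-\hat y).
$$

Multiply the second equation by $d\in\ker A$ and use the first. This gives

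$$
\tfrac12\|w\|^2+\rho^2\|Td\|^2\le\|w\|\,\|\alpha\|\,\|\beta\|+\tfrac12\|Td\|\,\|\alpha\|^2.
$$

Let $N_+$ be the value of $N$ at the next iterate. The left side is at least $\rho^2N_+^2/2$, and the right side is at most $\rho^2N_+N^2$. Thus $2N_+\le(2N)^2$, and the claim follows by induction. ∎

Algorithm 1 ties the regularization to the current error, an idea familiar from Levenberg–Marquardt methods [18]. Its analysis counts crossings of the numbers $\sigma_i$, in the spirit of the crossover events of Vavasis and Ye [15].

> **Algorithm 1.** Regularized Newton.
>
> **Input:** a vector $u$ and a positive vector $G$.
>
> 1. Set $\rho\leftarrow32m\,e(u)$ and $\lambda\leftarrow\lceil\log\log(4+2\rho/\sqrt\omega)\rceil$.
> 2. While $\delta\rho>\sqrt\omega$, for at most $(m+1)(\lambda+1)$ rounds:
>    - Take $\lambda$ steps (7) from $(u,\mathbf 1)$, and let $u$ be the result.
>    - Set $\rho\leftarrow32m\,e(u)$.
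> 3. Return $u$.
>
> If a system (7) is singular, return the input $u$.

**Corollary 1.** *If $G$ is valid, Algorithm 1 returns $u$ with $e(u)\le50\sqrt\omega$.*

*Proof.* The claim is equivalent to $\delta\rho\le\sqrt\omega$. Let $\rho_0$ be the initial value of $\rho$, and consider a round that starts with $\rho\le\rho_0$. Proposition 3 gives $\operatorname{err}(u)\le\rho/8$. By Propositions 5 and 6, the new error is at most $12\delta\pi(\rho)+3\sqrt\omega$. So the new value of $\rho$ satisfies

$$
\rho^+\le\pi(\rho)/4+0.06\sqrt\omega/\delta.
$$

Unless $\delta\rho^+\le\sqrt\omega$, it follows that $\rho^+\le\pi(\rho)/2\le\rho/2$.

Call such a round a *crossing* if it enlarges the set $\{i:\sigma_i\ge\rho\}$. There are at most $m$ crossings. If $\pi(\rho)$ is attained by some $\sigma_i<\rho$, the round is a crossing. Otherwise $\pi(\rho)=\rho^2/\sigma$, where $\sigma$ is the least $\sigma_i\ge\rho$, and then

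$$
2\sigma/\rho^+\ge(2\sigma/\rho)^2.
$$

During $j$ consecutive rounds without a crossing, $\sigma$ is fixed and $\rho$ falls by a factor of at least $2^{2^j-1}$. Since $\rho$ stays in $[\sqrt\omega,\rho_0]$, we have $j\le\lambda$. Including the final round, at most $m+(m+1)\lambda+1$ rounds are needed. ∎

### 3.3. Extrapolation algorithm

The vector $\widetilde V(u)$ is valid, but it is too large for Corollary 1 to give progress. Algorithm 2 guesses that each entry will shrink once more by the factor by which it has shrunk in the current epoch.

> **Algorithm 2.** Extrapolation.
>
> **Input:** an instance of LO and $\epsilon_0>0$.
>
> 1. Set $u\leftarrow0$.
> 2. Start an epoch: set $e_0\leftarrow e(u)$ and $V^0\leftarrow\widetilde V(u)$.
> 3. Apply Proposition 4 with $E=4me_0,\ 2me_0,\dots$ until $e(u)\le e_0/(2M)$.
> 4. Set $G_i\leftarrow2K^2\widetilde V_i(u)^2/V_i^0$ for $i\le2p$. Run Algorithm 1 on $(u,G)$ to get $u^+$.
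> 5. If $e(u^+)\le M\,e(u)^2/e_0$, set $u\leftarrow u^+$ and go to line 4. Otherwise keep $u$ and go to line 2.
>
> **Stopping condition:** return $u$ as soon as $e(u)\le\epsilon_0$.

**Proposition 7** (*Convergence*). *Let $\lambda_0=\log\log(4+m\|u^*\|/\epsilon_0)$. Algorithm 2 stops after $O(m^2\lambda_0^3)$ LPs and $O(m^2\lambda_0^4)$ linear systems, all of size polynomial in $m$.*

*Proof.* The values of $e(u)$ at lines 2 and 4 are nonincreasing. Until termination they lie in $(\epsilon_0,\|u^*\|]$.

*Length of an epoch.* Line 3 takes $O(\log m)$ LPs. After it, $e_0/(Me(u))\ge2$. Each accepted step at least squares this ratio. So an epoch contains $O(\lambda_0)$ accepted steps.

*Number of epochs.* At line 4, write $e=e(u)$ and $\widetilde V=\widetilde V(u)$. Proposition 3 gives $\omega=4pK^5e^4/e_0^2$, so $50\sqrt\omega\le Me^2/e_0$. By Corollary 1, a valid guess is always accepted.

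Let $\chi=(x^*,s^*)$. If an epoch ends with a rejection, some index $i$ satisfies

$$
\chi_i>2K^2\widetilde V_i^2/V_i^0.\tag{8}
$$

Charge the epoch to $i$, and give it the label $a=2V_i^0/\chi_i\ge2$. By (4) and Proposition 3, $V_i^0\le K(e_0/e)^2\widetilde V_i$. Hence (8) implies

$$
a\le(e_0/e)^4\le(\|u^*\|/\epsilon_0)^4.
$$

A later epoch starts with error estimate at most $e$. Its reference vector is therefore at most $KV(e^2)\le K\widetilde V$. If that epoch is also charged to $i$, its label $\tilde a$ is at most $2K\widetilde V_i/\chi_i$. By (8),

$$
\tilde a^2\le4K^2\widetilde V_i^2/\chi_i^2<2V_i^0/\chi_i=a.
$$

So each of the $2p$ indices is charged $O(\lambda_0)$ times, and there are $O(m\lambda_0)$ epochs.

*Cost of a step.* Since $\sqrt\omega\ge e^2/e_0$, each call to Algorithm 1 has $\lambda=O(\lambda_0)$. Line 4 thus takes $O(m\lambda_0)$ LPs and $O(m\lambda_0^2)$ linear systems. Multiplying the three counts proves the claim. ∎

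### 3.4. Search over windows

We return to CO and its original variables. Let $0<\epsilon\le1/16$, and put

$$
\Lambda=\log m+\log\log(1/\epsilon),\qquad \ell=\epsilon/(4k).
$$

Let $x^\circ$ be an optimal solution, and assume for now that $\|F_jx^\circ\|\ge1/\kappa$ for all $j>r$. Put $t_j^\circ=\max\{\|F_jx^\circ\|,2\ell\}$. Then $\Phi(x^\circ,t^\circ)\le z+\epsilon/4$. After replacing $\kappa$ by $\min\{\kappa,1/(2\ell)\}$, we have

$$
t^\circ\in\mathcal D=[2\ell,1]^r\times[1/\kappa,1]^{k-r}.
$$

As in the boxstep method [10], we solve the problem over a sequence of small boxes. To *query* $\tau\in[\ell,1]^k$, run Algorithm 2 on its window with $\epsilon_0=\ell^3/(12m)$. This gives $u$ and, through Proposition 3, a point of $X$. With $\xi=\xi(u)$, record the cut

$$
\xi't<(\xi-\eta|\xi|)'\tau.\tag{9}
$$

**Proposition 8** (*Validity of the cuts*). *A query takes $O(m^2\Lambda^3)$ LPs and $O(m^2\Lambda^4)$ linear systems. Either its point has objective value at most $z+\epsilon$, or $t^\circ$ satisfies (9).*

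*Proof.* We have $\|u^*\|^2\le4k/\ell$, so $\|u^*\|\le2k/\ell$ and $\lambda_0=O(\Lambda)$. The counts follow from Proposition 7.

Suppose the point has value above $z+\epsilon$. Since $6m\epsilon_0^2\le\epsilon/4$, Proposition 3 gives $f^*>z+3\epsilon/4$. The right side of Proposition 2 at $t^\circ$ therefore exceeds $\epsilon/2$. Replacing $\xi(u^*)$ by $\xi(u)$ changes it by at most

$$
2\|\xi(u)-\xi(u^*)\|_1\le\frac{\|u-u^*\|\,\|u+u^*\|}{\ell}\le\frac{4m\epsilon_0\cdot6k/\ell}{\ell}=\frac\epsilon2.
$$

It remains positive, which is (9). ∎

Let $\mathcal C$ be the convex set of points of $\mathcal D$ that satisfy all recorded cuts. Once $\mathcal C$ is empty, some query has produced an $\epsilon$-optimal point.

**Proposition 9.** *For an absolute constant $C$, the set $\mathcal C$ can be made empty with $O\big((C\Lambda)^rk^2\log(m\kappa)\big)$ queries. If $r=k$, then $(C\Lambda)^k$ queries suffice.*

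*Proof.* For $i\le r$ and fixed $\tau_1,\dots,\tau_i$, let

$$
\mathcal C_i=\{t\in\mathcal C:|t_j-\tau_j|\le\eta\tau_j\text{ for }j\le i\}.
$$

We empty $\mathcal C_i$ by downward induction on $i$. Write $\bar\xi=\xi-\eta|\xi|$.

*Case $i=r$.* If $r=k$, one query suffices, because (9) excludes its own window.

Otherwise run the central-cut ellipsoid method in the last $k-r$ coordinates, starting from the ball of radius $k$ about the origin. If the center lies outside $[1/(2\kappa),1]^{k-r}$, cut with a violated bound. If it lies inside, query it and cut with the normal $(\bar\xi_j)_{j>r}$.

Suppose a point $\tilde t$ remains in $\mathcal C_r$. Let $\Pi$ be the box given by $\tilde t_j/(1+\eta)\le t_j\le\tilde t_j$ for $j>r$. Since $\xi_j\tilde t_j\ge\bar\xi_j\tau_j$ for $j\le r$, every $t\in\Pi$ satisfies

$$
\sum_{j>r}\bar\xi_jt_j\le\sum_{j>r}\xi_j\tilde t_j<\sum_{j>r}\bar\xi_j\tau_j.
$$

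So a zero normal shows that $\mathcal C_r$ is empty. Otherwise every ellipsoid contains $\Pi$, whose volume is at least $(\eta/(2\kappa))^{k-r}$. Each step multiplies the volume of the ellipsoid by at most $\exp(-1/(2k+2))$ [6]. Hence no such $\tilde t$ survives $O(k^2\log(m\kappa))$ steps.

*Case $i<r$.* Maintain an interval $[\alpha,\beta]$, initially $[2\ell,1]$, that contains $t_{i+1}$ for all $t\in\mathcal C_i$. Put $\tau_{i+1}=\sqrt{\alpha\beta}$ and empty $\mathcal C_{i+1}$. The convex set $\mathcal C_i$ now lies on one side of the hyperplane $t_{i+1}=\tau_{i+1}$.

One LP, maximizing a common slack in the cuts, either shows that $\mathcal C_i$ is empty or finds a point in it. That point identifies the side, so we can halve $\log(\beta/\alpha)$. After $O(\Lambda)$ repetitions, $\beta/\alpha\le1+\eta$. Then $\mathcal C_{i+1}=\mathcal C_i$, and one more repetition empties it. ∎

To count operations, we use the following result of [12], sharpened in [14]: *a deterministic algorithm solves any LP with real data, or certifies infeasibility or unboundedness, with a number of arithmetic operations and comparisons polynomial in the numbers of variables and constraints.* Our bounds on the number of LPs do not rely on it.

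**Theorem 1.** *Let $0<\epsilon\le1/16$, and let $R>0$ satisfy $\sqrt{x'Q_jx}\le R$ for all $x\in X$ and all $j$. Suppose we are given $\kappa\ge1$ and $0\le r\le k$ such that some optimal solution of CO has at most $r$ terms below $R/\kappa$. Then a deterministic algorithm finds $x\in X$ with objective value at most $z+\epsilon R$ by solving at most*

$$
\binom kr\,(C\Lambda)^{r+3}\,n^2k^4\log(4nk\kappa)
$$

*LPs, where $\Lambda=\log(4nk)+\log\log(1/\epsilon)$ and $C$ is an absolute constant. The total number of operations, including those spent on the LPs, is $(nk\Lambda)^{O(r+1)}(\log2\kappa)^{O(1)}$.*

*Proof.* Apply Proposition 9 to each of the $\binom kr$ choices of exempted terms, and return the best point found. For one choice, $t^\circ\in\mathcal D$. Some cut of that run removes $t^\circ$, so Proposition 8 gives a point of the required accuracy.

Propositions 8 and 9 give the number of LPs. The LPs and linear systems within a query have size polynomial in $nk$. The LPs of Proposition 9 have size polynomial in $k$ and in the number of queries. The operation bound follows. ∎

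### 3.5. Special cases

Taking $k=r=1$ recovers the problem of [2], with $O(\Lambda)$ queries.

**Corollary 2** (*One term*). *Every instance with $k=1$ is solved to accuracy $\epsilon R$ with $O\big(n^2(\log 4n+\log\log(1/\epsilon))^4\big)$ LPs.*

For many terms, suppose $X$ has the budget constraint $\mathbf 1'x=1$, and all eigenvalues of all $Q_j$ lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. Theorem 1 then applies with $r=0$, $R=\sqrt{\lambda_{\max}}$ and $\kappa=\sqrt{n\lambda_{\max}/\lambda_{\min}}$.

The general separation bound for the optimal value of CO is doubly exponentially small. A method whose cost is proportional to $\log(1/\epsilon)$ needs exponentially many operations to reach that accuracy. Theorem 1 needs polynomially many.

**Corollary 3** (*Exact comparison*). *Let the data of CO and a threshold $\zeta$ be integers of at most $L$ bits. Suppose that at each point of $X$ at most $r$ terms vanish. Then the sign of $z-\zeta$ can be computed with $(2nkL)^{O(r+1)}$ operations.*

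*Proof.* By Cramer's rule, we may take $\log R$ polynomial in $nkL$. For any $r+1$ indices, the minimum of $\sum_jx'Q_jx$ over $X$ is positive. As the optimal value of a convex QP, it is a rational number of polynomial length [8]. So Theorem 1 applies with $\log\kappa$ polynomial in $nkL$.

The ray $[z-\zeta,\infty)$ is the set of $w$ for which there exist $x\in X$ and $t\ge0$ with

$$
t_j^2\ge x'Q_jx\ \text{ for all }j,\qquad c'x+\mathbf 1't\le\zeta+w.
$$

Eliminating these $n+k$ variables describes the ray by sign conditions on integer polynomials in $w$, of degree $2^{O(n+k)}$ and with coefficients of $L\,2^{O(n+k)}$ bits [3, Theorem 14.16]. The endpoint is a root of a nonzero polynomial among them. By Cauchy's root bound, either $z=\zeta$ or $|z-\zeta|\ge\beta$, where $\beta=2^{-L2^{O(n+k)}}$.

Form such a $\beta$ by repeated squaring, and apply Theorem 1 with $\epsilon R<\beta$ and $\Lambda=O(n+k+\log L)$. The value found is below $\zeta$ if $z<\zeta$. It lies in $[\zeta,\zeta+\beta)$ if $z=\zeta$, and it is at least $\zeta+\beta$ if $z>\zeta$. ∎

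For example, $r=0$ whenever all $Q_j$ are positive definite and $0\notin X$. For a sum of distances to distinct points, each measured in its own ellipsoidal norm, we have $r=1$ after adding a variable fixed at one.

## 4. Conclusions

The perspective formulation supports a global doubly logarithmic bound for objectives with arbitrarily many conic quadratic terms. Degenerate constraints and flat directions of the objective do not affect the bound. The only conditioning that enters is the distance of the terms from zero, and a fixed number of terms may be exempted even from that.

The result is theoretical. It counts exact real operations, its constants are large, and we report no experiments. We do not obtain a polynomial bound when unboundedly many terms are zero or extremely small at the optimum. That case would follow from a search over windows that runs in time polynomial in $k$ and $\Lambda$.

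## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *Proc. FOCS*, 2022.
2. A. Atamtürk and A. Gómez. Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra. arXiv:1706.05795, 2017.
3. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. C. Buchheim and M. De Santis. An active set algorithm for robust combinatorial optimization based on separation oracles. *Math. Program. Comput.*, 11, 2019.
5. B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
6. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
7. D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37, 1990.
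8. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.
9. X. Luo and A. Wächter. A quadratically convergent sequential programming method for second-order cone programs capable of warm starts. arXiv:2207.03082, 2022.
10. R. E. Marsten, W. W. Hogan, and J. W. Blankenship. The boxstep method for large-scale optimization. *Oper. Res.*, 23, 1975.
11. Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
12. OpenAI. Preprint giving a deterministic strongly polynomial algorithm for linear programming with real inputs, 2026. As cited in [14].
13. M. L. Overton. A quadratically convergent method for minimizing a sum of Euclidean norms. *Math. Program.*, 27, 1983.
14. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
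15. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74, 1996.
16. L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 45, 2016.
17. G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.*, 7, 1997.
18. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.*, 15, 2001.
19. Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *J. Complexity*, 10, 1994.
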